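# The exact sample complexity of least squares channel estimation with random binary training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel with $p$ taps is commonly estimated by least squares from a random BPSK training sequence. Known finite sample guarantees ask for order $p\log(p/\varepsilon)$ samples to keep the outage probability below $\varepsilon$, however modest the required accuracy. We determine how far this requirement can be lowered. Let the noise be $R$ sub-Gaussian and independent of the training, let $r\le R$ be the allowed $L_\infty$ error, and let $\varepsilon\le1/2$, with probability taken over both training and noise. Set

$$
N(r,\varepsilon)=2\max\Big\{\frac{R^2}{r^2},\ \frac{p}{\Lambda^2}\Big\}\log\frac p\varepsilon,\qquad \Lambda=\log\max\Big\{\frac{pr}{R},\sqrt p\Big\}.
$$

As $p\to\infty$ and $N(r,\varepsilon)/p\to\infty$, least squares succeeds with $(1+o(1))N(r,\varepsilon)$ samples. Under white Gaussian noise no estimator can save a fixed fraction of them. In this regime the usual requirement can therefore be divided by a factor of order $\log^2p$, and by no more. The extremal example is a low-pass channel hidden in a deep spectral notch of the training sequence.

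## I. Introduction

### A. Related Work

Krikheli and Leshem [1] asked how many samples least squares needs to estimate each of $p$ parameters within $r$, except with probability $\varepsilon$. For a design with entries bounded by one and identity covariance, their bound under sub-Gaussian martingale difference noise is

$$
\max\Big\{\frac{8R^2}{r^2},\ \frac{28}{3}(p+1)\Big\}\log\frac{2p}{\varepsilon}.\tag{1}
$$

The first term accounts for the noise and the second for an unlucky design. Their principal application is channel estimation with BPSK training. The second term is derived from the matrix Bernstein inequality, which needs independent rows, and in the application they treat the training sequence as fixed. They leave sharper bounds, through better eigenvalue tail estimates, as an open problem.

For independent $\pm1$ entries, standard estimates [2] reduce the second term to $O(p+\log(1/\varepsilon))$. In channel estimation, however, the rows are shifts of one sequence. Meckes [3] bounded the norm of random Toeplitz matrices, and finite sample bounds for impulse response estimation appear in [4], [5]. The closest result is that of Djehiche, Mazhar and Rojas [6, Thm. 3.4]. They show that, for sub-Gaussian inputs, $Cp\log\max\{p,1/\varepsilon\}$ samples bring the normalized Gram matrix close to the identity with probability $1-\varepsilon$. This has the order of the second term in (1). Their lower bound concerns the mean square error of unbiased estimators, and does not address the dependence on $\varepsilon$.

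The rare events that matter here are binary sequences with very little energy in a band. Related counting problems arise for high-order spectral-null codes [7], [8]. Powers of a logarithm also govern the small deviations of smooth Gaussian processes [9].

Several of our tools are borrowed. Lemma III.3 combines the nonlinear Plancherel identity and the nonlinear Riemann–Lebesgue bound associated with Schur's algorithm [10]. We also use the fact that the cutoff rate is at most the mutual information [11], the Fourier approach to small ball probabilities [12], covering arguments [2], and convex concentration for spectral statistics [13], [14].

### B. Contribution

We find the $L_\infty$ sample complexity of channel estimation with random BPSK training, including its leading constant. The result holds for $r\le R$ and $\varepsilon\le 1/2$, when $p$ and the ratio of the sample complexity to $p$ are large. No relation between the growth of these two quantities is required.

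The lower bound applies to every estimator under Gaussian noise. It rests on an explicit pair of channels. The upper bound applies to ordinary least squares under possibly correlated sub-Gaussian noise. To our knowledge, neither the order $p\log(p/\varepsilon)/\log^2p$ of the training term nor its constant was known. None of the results of [1] is used in the proofs.

## II. Problem Formulation

We observe

$$
x_k=\sum_{l=0}^{p-1}\theta_{0,l}\,s_{k-l}+v_k,\qquad 0\le k<N,
$$

where the training sequence $s$ is known to the receiver and $s_k=0$ for $k<0$. In matrix form, $x=A\theta_0+v$ with $A_{kl}=s_{k-l}$ and $\theta_0\in\mathbb R^p$. The least squares estimator is

$$
\hat\theta=(A^TA)^{-1}A^Tx .
$$

An *outage* is the event $\|\hat\theta-\theta_0\|_\infty>r$. A singular $A^TA$ also counts as an outage. A general estimator is any measurable function of $(s,x)$.

**Definition II.1.**

1. A finite sequence $f$ is identified with the polynomial $f(z)=\sum_k f_kz^k$, so convolution $*$ is multiplication. It has *$M$ taps* if its degree is less than $M$.
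2. $\int$ denotes the mean over $|z|=1$. Thus $\|f\|^2=\sum_k|f_k|^2=\int|f|^2$, while $\|f\|_\infty=\max_k|f_k|$.
3. For $F\ge0$ on the circle, $T_n(F)$ is the $n\times n$ Toeplitz matrix defined by $u^*T_n(F)u=\int F|u|^2$.
4. $\|\cdot\|_F$ is the Frobenius norm, $\Phi$ is the standard normal distribution function, and $C,c$ are absolute positive constants.
5. We write
$$
\rho=\frac rR,\qquad \Lambda=\log\max\{p\rho,\sqrt p\},\qquad \mathcal E=\frac12\min\Big\{\rho^2,\frac{\Lambda^2}{p}\Big\}.
$$
For $r\le R$ we have $\frac12\log p\le\Lambda\le\log p$.

## III. Main Result

We make two assumptions.

**A1:** The symbols $s_0,s_1,\dots$ are independent and uniform on $\{-1,1\}$.

**A2:** The noise is independent of $s$, and $E e^{a^Tv}\le e^{R^2\|a\|^2/2}$ for all $a\in\mathbb R^N$.

Assumption A2 holds for $R$ sub-Gaussian martingale differences independent of $s$. With a suitable $R$, it also covers centered bounded i.i.d. interference passed through a fixed FIR filter.

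**Theorem III.1 (Main Theorem).** *Assume A1, and define $N(r,\varepsilon)=\max\{N_1,N_{rand}\}$, where*

$$
N_1=\frac{2R^2}{r^2}\log\frac p\varepsilon,\qquad N_{rand}=\frac{2p}{\Lambda^2}\log\frac p\varepsilon .
$$

*For every $\eta\in(0,1)$ there is $C_\eta$ such that the following hold for all $p\ge C_\eta$, $0<r\le R$ and $0<\varepsilon\le1/2$.*

*(a) Under A2, if $N\ge\max\{(1+\eta)N(r,\varepsilon),\,C_\eta p\}$, then for every $\theta_0$,*

$$
P\big(\|\hat\theta-\theta_0\|_\infty>r\big)<\varepsilon .
$$

*(b) Let $v\sim\mathcal N(0,R^2I)$ be independent of $s$, and suppose that $N(r,\varepsilon)\ge C_\eta p$. If $N\le(1-\eta)N(r,\varepsilon)$, then for every estimator $\tilde\theta$ there is a $\theta_0$ with*

$$
P\big(\|\tilde\theta-\theta_0\|_\infty>r\big)>\varepsilon .
$$

### A. Discussion

The formula has the same shape as (1). Its first constant is $2$ in place of $8$, and its second term is smaller by a factor of order $\log^2p$. The two terms cross at

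$$
\frac rR=\Big(\frac12+o(1)\Big)\frac{\log p}{\sqrt p}.
$$

Below this level, the noise determines the sample size. Above it, the training sequence does, and relaxing the accuracy helps very little. Raising $r$ from the crossing point all the way to $R$ lowers $N(r,\varepsilon)$ by only a factor $4+o(1)$.

The term $N_{rand}$ is large compared with $p$ exactly when $\log(1/\varepsilon)\gg\log^2p$. If $\log(1/\varepsilon)=O(\log^2p)$, it is $O(p)$. We do not determine the best constant in front of $p$.

The probability in the theorem includes the draw of $s$. Lemma III.5 shows that nearly all training blocks are good. If the bad blocks are discarded in advance, the proof of (a) applies with $N_1$ alone. Thus $N_{rand}$ measures the cost of using a random sequence without screening it.

**Remark III.2.** We compare with (1), rather than with Theorem III.1 of [1], because the latter cannot hold as stated. For independent $\pm1$ entries and fixed $p,r$, its bound equals $\frac{28}3(p+1)\log(3p/\varepsilon)$ for all small $\varepsilon$, since its other terms are $O(\sqrt{\log(1/\varepsilon)})$. Inequality (4) below applies to that design and requires $(2-o(1))\rho^{-2}\log(1/\varepsilon)$ samples. This is larger when $r$ is small.

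### B. Proof Outline

The channels $\theta$ and $-\theta$ are confused with probability roughly $Ee^{-\|A\theta\|^2/2R^2}$. For Gaussian training, the exponent of this quantity would be $\frac12\int\log(1+|\theta|^2/R^2)$ per sample. A single tap of size $r$ gives about $\rho^2/2$. A smooth pulse of height $r$ has a spectral peak of height about $pr$, but can be confined to a band of width about $\Lambda/p$. The best such pulse gives $\Lambda^2/2p$.

For the lower bound, we transfer this calculation to binary training by pairing adjacent symbols. A low-pass filter essentially sees only the sum of each pair, and that sum is distributed as a difference of two independent symbols. The probability of confusion is then controlled by a cutoff rate.

For the upper bound, we cut the training into independent blocks and localize in frequency. We show that one deep notch is no more likely than the extremal pulse predicts, and that many notches are far less likely.

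### C. Proof of the main theorem

We use three lemmas, proved in Appendices A, B and C.

**Lemma III.3.** *Let $\ell\ge0$. If a complex sequence $b$ has $M$ taps and $\max_{|z|=1}|b(z)|\ge\sinh\ell$, then*

$$
\int\log(1+|b|^2)\ge 2M\log\cosh(\ell/M).
$$

*Equality holds for some $b$ with nonnegative coefficients and $b(1)=\sinh\ell$.*

**Lemma III.4.** *Under A1, every $\theta\in\mathbb R^p$ satisfies*

$$
-\log E e^{-\|A\theta\|^2/2}\le\frac{N+p+1}{2}\int\log(1+2|\theta|^2)+\frac{N+1}{4}\|(1-z)\theta\|^2 .
$$

For a block $s_0,\dots,s_{n-1}$ and $M\le n$, let $B_M$ be the matrix with entries $s_{k-l}$, where $M-1\le k<n$ and $0\le l<M$. Define

$$
\mathcal I=\min_{\theta\in\mathbb R^p\setminus\{0\}}\frac{\|B_p\theta\|^2}{\|\theta\|_\infty^2}.
$$

**Lemma III.5.** *Assume A1 and let $0<\delta<1/100$. There is an integer $K\ge2/\delta$ such that, for all sufficiently large $p$, with $n=Kp$,*

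$$
P(\mathcal I<n/u)\le\exp\Big(-(1-24\delta)\frac K8\log^2(pu)\Big)\qquad\text{for all }1+\delta\le u\le p .
$$

*Proof of Theorem III.1.* By scaling, take $R=1$. We first establish three bounds on the outage probability.

**Upper bound.** Fix $\delta$, and take $K,n$ from Lemma III.5. We claim that for large $p$,

$$
Ee^{-\rho^2\mathcal I/2}\le e^{-(1-27\delta)n\mathcal E}\qquad(0<\rho\le1).\tag{2}
$$

For $\rho\ge p^{-1/2}$, choose $u=\max\{1+\delta,\,p\rho^2/\Lambda^2\}$. Then

$$
\frac{\rho^2n}{2u}\ge(1-\delta)n\mathcal E,\qquad \log(pu)\ge2\Lambda-2\log\Lambda\ge2(1-\delta)\Lambda .
$$

Splitting according to whether $\mathcal I\ge n/u$ bounds the expectation by $2e^{-(1-26\delta)n\mathcal E}$. Since $n\mathcal E\ge K/2\ge1/\delta$, this gives (2). For $\rho<p^{-1/2}$ we have $\mathcal E=\rho^2/2$, and Jensen's inequality gives

$$
Ee^{-\rho^2\mathcal I/2}\le\big(Ee^{-\mathcal I/(2p)}\big)^{p\rho^2}.
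$$

So (2) follows from the case $\rho=p^{-1/2}$.

Cut the training into $\lfloor N/n\rfloor$ disjoint blocks, and let $S$ be the sum of their independent values of $\mathcal I$. The block matrices consist of distinct rows of $A$, so $\|A\theta\|^2\ge S\|\theta\|_\infty^2$. If $S>0$, then $A^TA$ is invertible and

$$
\big((A^TA)^{-1}\big)_{kk}=\max_{\theta\ne0}\frac{\theta_k^2}{\|A\theta\|^2}\le\frac1S .
$$

The error in tap $k$ is $a^Tv$, where $\|a\|^2$ is this diagonal entry. By A2 and the union bound, the outage probability given $s$ is at most $2pe^{-\rho^2S/2}$. This also holds when $S=0$. Averaging with (2), we obtain for $N\ge n/\delta$

$$
P(\text{outage})\le2p\,e^{-(1-28\delta)N\mathcal E}.\tag{3}
$$

**Lower bound due to the noise.** Let $\varepsilon^*$ be the infimum over estimators of the worst-case outage probability under white Gaussian noise. Give the channel the prior $\mathcal N(0,\tau^2I)$. The posterior is Gaussian with precision matrix $A^TA+\tau^{-2}I$, whose diagonal entries are at most $N+\tau^{-2}$.

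Each tap therefore has posterior variance at least $(N+\tau^{-2})^{-1}$ given all the other taps, and hence also given the preceding ones. Conditioning on the taps in order, any cube of half-side $\rho$ has posterior mass at most $\big(1-2\Phi(-\rho\sqrt{N+\tau^{-2}})\big)^p$. Letting $\tau\to\infty$ gives

$$
\varepsilon^*\ge1-\big(1-2\Phi(-\rho\sqrt N)\big)^p .\tag{4}
$$

This argument holds for all $N,p$ and any design, independent of the noise, with entries bounded by one.

**Lower bound due to the training.** Set

$$
h=\lceil p\Lambda^{-1/3}\rceil,\qquad M=p-h+1,\qquad \sinh\ell=3e^\Lambda .
$$

Then $\ell=\Lambda+O(1)$ and $M=(1-o(1))p$, uniformly in $\rho\le1$. Take the extremal $b$ of Lemma III.3 and define the channel

$$
\theta(z)=\frac{b(z)}2\cdot\frac{1+z+\dots+z^{h-1}}h .
$$

It has $p$ taps, whose sum is $\frac32e^\Lambda>p\rho$. Hence $\|\theta\|_\infty>\rho$, and no estimate is within $\rho$ of both $\theta$ and $-\theta$. Given $s$, the optimal test between these two channels has average error $\Phi(-\|A\theta\|)$. Since $\Phi(-y)\ge\frac14e^{-y^2}$,

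$$
\varepsilon^*\ge\tfrac14Ee^{-\|A\theta\|^2}.
$$

We estimate the two terms of Lemma III.4, applied to $\sqrt2\,\theta$. First,

$$
\int\log(1+4|\theta|^2)\le\int\log(1+|b|^2)\le\frac{\ell^2}M=(1+o(1))\frac{\Lambda^2}p .
$$

Second, $|b|\le\sinh\ell\le3p$ on the circle, so concavity of the logarithm gives

$$
\|b\|^2\le\frac{\sinh^2\ell}{\log(1+\sinh^2\ell)}\int\log(1+|b|^2)=O(p\Lambda).
$$

It follows that $\|(1-z)\theta\|^2\le\|b\|^2/h^2=O(\Lambda^{5/3}/p)$. Therefore, for every $\delta>0$ and all sufficiently large $p$ and $N/p$,

$$
\varepsilon^*\ge\exp\Big(-(1+\delta)\frac{N\Lambda^2}{2p}\Big).\tag{5}
$$

**Conclusion.** Note that $N(r,\varepsilon)=\mathcal E^{-1}\log(p/\varepsilon)$. For (a), use (3) with $\delta=\eta/112$. The outage probability is at most $2p(\varepsilon/p)^{1+\eta/2}$, which is less than $\varepsilon$ for large $p$.

For (b), $\varepsilon^*$ is nonincreasing in $N$, so we may take $N=\lfloor(1-\eta)N(r,\varepsilon)\rfloor$. Suppose first that $N_1\ge N_{rand}$. For large $p$, the Gaussian tail estimate gives

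$$
2\Phi(-\rho\sqrt N)\ge(\varepsilon/p)^{1-\eta^2}\ge2\varepsilon/p .
$$

Then (4) yields $\varepsilon^*\ge1-e^{-2\varepsilon}>\varepsilon$.

Suppose instead that $N_{rand}>N_1$. Then (5) with $\delta=\eta/2$ gives $\varepsilon^*\ge(\varepsilon/p)^{1-\eta/2}$. This exceeds $\varepsilon$, because $N_{rand}\ge C_\eta p$ implies $\log(p/\varepsilon)\ge C_\eta(\log^2p)/8$. ∎

### D. Bounds on $\varepsilon(r,N)$

Inequalities (3)–(5) also give the outage exponent at a prescribed sample size.

**Corollary III.6.** *Assume A1 and $r\le R$. Suppose that $p$, $N/p$ and $N\rho^2/\log p$ tend to infinity. Then the worst-case outage probability of least squares under A2, and the minimax outage probability under white Gaussian noise, are both*

$$
\exp\Big(-(1+o(1))\frac N2\min\Big\{\frac{r^2}{R^2},\frac{\Lambda^2}p\Big\}\Big).
$$

*Proof.* The hypotheses give $\log(2p)=o(N\mathcal E)$, so (3) is the upper bound. For the lower bound, use (5) and the consequence $\varepsilon^*\ge2\Phi(-\rho\sqrt N)$ of (4). ∎

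## IV. Concluding Remarks

For long channels, $r\le R$ and sample sizes much larger than $p$, least squares is optimal to first order under random BPSK training. The randomness of the training imposes the requirement $2p\Lambda^{-2}\log(p/\varepsilon)$, which no estimator can avoid in Gaussian noise.

Two cases remain open. The first is bounded $N/p$, where the boundary terms that we discard are no longer negligible. The second is $r\gg R$, where the notch must be deeper and the arithmetic of $\pm1$ sequences may matter more.

## V. Appendix A

*Proof of Lemma III.3.* By the Fejér–Riesz theorem, $1+|b|^2=|a|^2$ on the circle, where $a$ has $M$ taps, no zeros in the closed unit disk, and $a(0)>0$. Thus $\int\log(1+|b|^2)=2\log a(0)$.

By the maximum principle, $|b|<|a|$ in the disk. Put $\kappa=b(0)/a(0)$ and $\tanh\gamma=|\kappa|$, and define

$$
a_1=(a-\bar\kappa b)\cosh\gamma,\qquad zb_1=(b-\kappa a)\cosh\gamma .
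$$

Then $b_1$ has $M-1$ taps and $|a_1|^2-|b_1|^2=1$ on the circle. Also, $a_1$ has no zeros in the closed disk, and $a_1(0)=a(0)/\cosh\gamma$. Hence

$$
\int\log(1+|b|^2)=\int\log(1+|b_1|^2)+2\log\cosh\gamma .
$$

From $b=(zb_1+\kappa a_1)\cosh\gamma$ we get $\operatorname{arsinh}|b|\le\operatorname{arsinh}|b_1|+\gamma$ on the circle.

After $M$ such steps the sequence vanishes. So the integral equals $\sum_{k=1}^M2\log\cosh\gamma_k$, where $\sum_k\gamma_k\ge\ell$. The inequality follows because $\log\cosh$ is convex and increasing on $[0,\infty)$.

For equality, let $\gamma=\ell/M$, start from $(a,b)=(1,0)$, and apply $M$ times the map

$$
(a,b)\mapsto(a\cosh\gamma+zb\sinh\gamma,\ \ a\sinh\gamma+zb\cosh\gamma).
$$

It preserves the identity $|a|^2-|b|^2=1$ on the circle, the absence of zeros of $a$ in the closed disk, and nonnegativity of the coefficients. At the end $b$ has $M$ taps, $a(0)=\cosh^M\gamma$ and $b(1)=\sinh\ell$. ∎

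We also need a finite form of Szegő's theorem.

**Lemma V.1.** *If $F\ge0$ is a trigonometric polynomial of degree less than $M$, then*

$$
n\int\log(1+F)\le\log\det(I+T_n(F))\le(n+M)\int\log(1+F).
$$

*Proof.* Let $u_k$ be orthonormal eigenvectors of $T_n(F)$. Jensen's inequality gives $\log(1+\int F|u_k|^2)\ge\int|u_k|^2\log(1+F)$. Summing, and using $\sum_k|u_k(z)|^2=n$, proves the lower bound.

For the upper bound, take any $n+M$ equally spaced points on the circle. Averaging over them computes $\int F|u|^2$ and $\int|u|^2$ exactly for every $u$ with $n$ taps. So $T_n(F)=U^*DU$, where $U$ is an isometry and $D$ is diagonal and contains the sampled values of $F$. Hence $\det(I+T_n(F))\le\det(I+D)$. Take logarithms and average over rotations of the points. ∎

## VI. Appendix B

*Proof of Lemma III.4.* Let $N'\in\{N,N+1\}$ be even, and let $s$ have $N'$ symbols. Then $\|A\theta\|\le\|s*\theta\|$. Write

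$$
s(z)=\sum_{k<N'/2}z^{2k}\big(u_k(1+z)+d_k(1-z)\big),
$$

where $u_k=(s_{2k}+s_{2k+1})/2$ and $d_k=(s_{2k}-s_{2k+1})/2$. Let $T$ be the linear map $u\mapsto(1+z)\theta(z)u(z^2)$.

Given $u$, the $d_k$ are independent, centered and bounded by one. Therefore

$$
E\big(\|s*\theta\|^2\mid u\big)\le\|Tu\|^2+\tfrac{N'}2\|(1-z)\theta\|^2 .
$$

By conditional Jensen,

$$
Ee^{-\|A\theta\|^2/2}\ge e^{-N'\|(1-z)\theta\|^2/4}\;Ee^{-\|Tu\|^2/2}.\tag{6}
$$

Now $2Tu=X-X'$, where $X=T(s_{2k})_k$ and $X'=-T(s_{2k+1})_k$ are independent and identically distributed, with covariance $TT^T$. Let $\phi_x$ be the density of $\mathcal N(x,I)$, and let $f=E\phi_X$. The Lebesgue integral of $\sqrt{\phi_x\phi_{x'}}$ is $e^{-\|x-x'\|^2/8}$.

Let $\tilde E$ refer to the law under which $Y$ has density $f$, and $X,X'$ are independent draws from the posterior given $Y$. A change of measure and Jensen's inequality give

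$$
Ee^{-\|X-X'\|^2/8}=\tilde E\,\frac{f(Y)}{\sqrt{\phi_X(Y)\phi_{X'}(Y)}}\ge e^{-I(X;Y)}\ge\det(I+TT^T)^{-1/2}.
$$

Here $I(X;Y)$ is the mutual information. The last step holds because the Gaussian law maximizes entropy for a given covariance.

Finally, $u\mapsto(1+z)u(z^2)$ is $\sqrt2$ times an isometry into $\mathbb R^{N'}$. Hence $\det(I+TT^T)\le\det(I+T_{N'}(2|\theta|^2))$. Apply Lemma V.1 and substitute into (6). ∎

## VII. Appendix C

We prove Lemma III.5. Throughout, $K\ge2/\delta$ is large in terms of $\delta$, and $p$ is large in terms of $\delta$ and $K$. Set

$$
q=\lceil\delta p\rceil,\qquad M=p+3q,\qquad H=\tfrac1nB_{p+q}^TB_{p+q}.
$$

Let $\nu(\lambda)$ be the number of eigenvalues of $H$ that are at most $\lambda$. For a level $1\le\ell\le(1-\delta)\log p$, put

$$
\mu=\delta e^{-2\ell},\qquad\lambda_\ell=\mu/40,\qquad t=\ell^2e^{2\ell}/M .
$$

Steps 1–4 prove the two estimates

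$$
E\,\nu(\lambda_\ell)\le40p\,e^{-(1-11\delta)K\ell^2/2},\tag{7}
$$

$$
P\big(\nu(\lambda_{\delta\log p})>p^{4\delta}\big)\le e^{-K\log^2p}.\tag{8}
$$

Step 5 deduces the lemma from them.

### Step 1: localization in frequency

Let $\zeta=e^{2\pi i/M}$, and let $e_l=M^{-1/2}(\zeta^{lk})_{0\le k<M}$ be the Fourier basis of $\mathbb C^M$. Distances between frequency indices are cyclic. For a sequence $f$, write $f^{(j)}(z)=f(\zeta^jz)$. If $f$ has $M$ taps, then for every finite sequence $y$,

$$
\sum_{j=0}^{M-1}\|f^{(j)}*y\|^2=M\|f\|^2\|y\|^2 .\tag{9}
$$

With a large absolute constant $C_1$, set

$$
d=\lceil C_1(\ell+\log K)\rceil,\qquad h=\lfloor q/d\rfloor,\qquad m=\lceil eM/(2h)\rceil\le Cd/\delta .
$$

Define the filters

$$
\chi(z)=\Big(\frac1h\sum_{k<h}z^k\Big)^d,\qquad\psi(z)=\frac1{\sqrt{Mq}}\sum_{k<q}z^k,\qquad\varphi=\chi*\psi .
$$

Then $M\|\psi\|^2=1$. The filter $\varphi$ has $2q-1$ taps with sum $\sqrt{q/M}$, and $|\chi|\le1$ on the circle. Thus $\frac12\le M\|\varphi\|^2\le1$.

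Let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{e_l:|l-j|\le m\}$. Let $X_j$ be cyclic convolution with $\chi^{(j)}$ on $\mathbb C^M$. For $l\ne j$, its eigenvalue on $e_l$ has modulus at most $(M/(2h|l-j|))^d$. Summing the squares gives

$$
\|(I-P_j)X_j\|_F^2\le2me^{-2d}\le\frac{10^{-4}\mu}{4K\ell^3},\tag{10}
$$

where the last inequality determines $C_1$.

Call $j$ *good* if both of the following hold, and *bad* otherwise:

- **(G1)** $\|B_MW\|_F^2\le4K\ell^3n\|W\|_F^2$ for $W=P_j$ and for $W=(I-P_j)X_j$.
- **(G2)** $\|B_Mw\|^2\ge\frac14\mu n\|w\|^2$ for all $w\in V_j$.

We claim that

$$
\nu(\lambda_\ell)\le4\,\#\{\text{bad }j\}.\tag{11}
$$

Let $\theta$ be a unit eigenvector of $H$ with eigenvalue at most $\lambda_\ell$. Put $u_j=\psi^{(j)}*\theta$ and $w_j=\varphi^{(j)}*\theta$. Both fit in $M$ taps, so $w_j=X_ju_j$. Every entry of $B_Mw_j$ is an entry of $\varphi^{(j)}*(B_{p+q}\theta)$. Hence (9) gives

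$$
\sum_j\|u_j\|^2=1,\qquad\sum_j\|w_j\|^2\ge\frac12,\qquad\sum_j\|B_Mw_j\|^2\le n\lambda_\ell .
$$

For good $j$, (10), (G2) and (G1) imply

$$
\|w_j\|\le\frac{2\|B_MP_jw_j\|}{\sqrt{\mu n}}+0.01\|u_j\|\le\frac{2\|B_Mw_j\|}{\sqrt{\mu n}}+0.03\|u_j\| .
$$

So the good indices contribute at most $8/40+0.0018<1/4$ to $\sum_j\|w_j\|^2$, and the bad ones contribute at least $1/4$. Sum this over $\nu(\lambda_\ell)$ orthonormal eigenvectors. Each $j$ contributes at most $(p+q)\|\varphi\|^2\le1$ in total, which proves (11).

We next bound the probability that (G1) fails. For fixed $W$, the quantity $\|B_MW\|_F^2$ is a positive semidefinite quadratic form in $s$, with trace at most $n\|W\|_F^2$. Every real unit vector $a$ satisfies $Ee^{(a^Ts)^2/4}\le\sqrt2$. Diagonalizing the form and applying the inequalities of Jensen and Markov gives

$$
P(\text{(G1) fails at }j)\le3e^{-K\ell^3}.\tag{12}
$$

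For (G2), fix a net of the unit sphere of $V_j$ with mesh $\xi=\frac12\sqrt{\mu/(4K\ell^3(2m+1))}$. Its size can be taken at most

$$
(3/\xi)^{4m+2}\le\exp\big(C\delta^{-1}(\ell+\log K)^2\big)\le e^{\delta K\ell^2}.\tag{13}
$$

If (G1) holds and (G2) fails, some point $w$ of the net satisfies

$$
t\|B_Mw\|^2\le t\mu n\le\delta K\ell^2 .\tag{14}
$$

### Step 2: comparison with a determinant

Every unit vector $w\in\mathbb C^M$ satisfies

$$
\int\log(1+t|w|^2)\ge\ell^2/M .\tag{15}
$$

To see this, suppose first that $\max_{|z|=1}|w(z)|^2\ge M/\ell^2$. Then $\sqrt t\max|w|\ge e^\ell\ge\sinh(\ell+\log2)$. Lemma III.3 and $\log\cosh y\ge y^2/2-y^4/12$ give (15). Otherwise, concavity gives

$$
\log(1+t|w|^2)\ge\frac{\ell^2}M|w|^2\log(1+e^{2\ell})
$$

on the circle, and integration gives (15).

Now fix unit vectors $w_1,\dots,w_J\in\mathbb C^M$, and write $t\sum_l\|B_Mw_l\|^2=s^TQs/2$. The matrix $Q$ is real and positive semidefinite, with diagonal entries at most $2Jt$.

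Let $\Omega=\{M-1,\dots,n-M\}$, so that $|\Omega|\ge(1-5\delta)KM$. The whole response to a symbol with index in $\Omega$ lies within the rows of $B_M$. The corresponding principal submatrix of $Q$ is therefore

$$
Q_\Omega=T_{|\Omega|}(F),\qquad F(z)=t\sum_l\big(|w_l(z)|^2+|w_l(\bar z)|^2\big).
$$

Let $0\preceq Q'\preceq Q$ and $g\sim\mathcal N(0,Q')$. The Gaussian characteristic function gives $Ee^{-s^TQ's/2}=E\prod_k\cos g_k$. Since $|\cos y|\le e^{-y^2/2}$ for $|y|\le1$,

$$
Ee^{-s^TQs/2}\le\det(I+Q'_\Omega)^{-1/2}+E\Big[\mathbf 1\Big\{\max_{k\in\Omega}|g_k|>1\Big\}\prod_{k\in\Omega}|\cos g_k|\Big].\tag{16}
$$

### Step 3: one deep notch

Take $J=1$ and a unit vector $w\in V_j$. Here $t$ may be much larger than one, so the periodicity of the cosine matters. We show that $g$ cannot leave $[-1,1]$ without making the product in (16) negligible.

Number the indices of $\Omega$ from zero. Let $Q'$ be the conditional covariance of $\mathcal N(0,Q)$ given its first two coordinates in $\Omega$. Then $g_0=g_1=0$, and $Q-Q'$ is positive semidefinite of rank at most two. Since $F\le2tM$, eigenvalue interlacing, Lemma V.1 and (15) give

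$$
\det(I+Q'_\Omega)^{-1/2}\le(1+2tM)e^{-(1-5\delta)K\ell^2/2}\le e^{-(1-7\delta)K\ell^2/2}.\tag{17}
$$

For indices within $\Omega$, define

$$
y_k=g_{k+1}-\zeta^jg_k,\qquad\Delta_k=y_k-\zeta^{-j}y_{k-1}=g_{k+1}-2\operatorname{Re}(\zeta^j)g_k+g_{k-1}.
$$

Since $w\in V_j$, its cyclic differences $w_k-\zeta^jw_{k-1}$ form a vector of norm at most $2\pi m/M$. Its entries satisfy $|w_k|^2\le(2m+1)/M$. Thus

$$
\operatorname{Var}\Delta_k\le8t\|(1-\zeta^jz)w\|^2\le8t\Big(\frac{4\pi^2m^2}{M^2}+\frac{4m+2}M\Big)\le p^{-\delta},
$$

where we used $t\le p^{1-2\delta}\log^2p$. Put $a=p^{-\delta/16}$. Except with probability $2n\exp(-p^{\delta/2}/2)$, all $|\Delta_k|$ are at most $a^4$.

On this event, $|y_k|$ starts at zero and changes by at most $a^4$ per step. Likewise $|g_k|$ starts at zero and changes by at most $|y_k|$. Suppose that $k_*$ is the first index with $|g_{k_*}|>1$, and put $Z=\sum_{k<k_*}g_k^2$. There are two cases.

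- If $|y_k|\le a$ for all $k<k_*$, then at least $1/(4a)$ indices before $k_*$ have $|g_k|\ge1/2$. So $Z\ge1/(16a)$.
- Otherwise, at least $1/(4a^3)$ indices $k\le k_*-2$ have $|y_k|\ge a/2$. Since $\sum_{k\le k_*-2}|y_k|^2\le4Z$, we get $Z\ge1/(64a)$.

In both cases the product in (16) is at most $e^{-Z/2}\le e^{-1/(128a)}$. The last term of (16) is therefore at most

$$
2n\exp(-p^{\delta/2}/2)+\exp(-p^{\delta/16}/128)\le e^{-K\ell^2}.
$$

Apply Markov's inequality to (14), using (16) and (17), and take a union bound over the net (13). Together with (12), this gives

$$
P(j\text{ is bad})\le5e^{-(1-11\delta)K\ell^2/2}.
$$

Since $M\le2p$, (11) proves (7).

### Step 4: several notches

Take $\ell=\delta\log p$, $J=\lceil6/\delta^2\rceil$ and $D=p^{3\delta}$. Fix indices $j_1,\dots,j_J$ at mutual distances greater than $2D$, and unit vectors $w_l\in V_{j_l}$.

The arcs of angular half-width $2\pi D/M$ centered at the points $\zeta^{-j_l}$ are disjoint. At angular distance $\omega$ from $\zeta^{-k}$, we have $|e_k(z)|^2\le\pi^2/(M\omega^2)$. By Cauchy–Schwarz and $m\le D/2$, the integral of $t|w_l|^2$ outside its arc is at most $t(2m+1)/D\le1/M$. Restricting (15) to each arc and adding, we obtain

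$$
\int\log(1+F)\ge J(\ell^2-1)/M .
$$

Use (16) with $Q'=Q$. The diagonal of $Q$ is now at most $p^{-1/2}$, so Lemma V.1 and the Gaussian tail bound give

$$
Ee^{-s^TQs/2}\le e^{-(1-6\delta)JK\ell^2/2}+2ne^{-\sqrt p/2}.
$$

By (13) and (14), the probability that all $J$ indices satisfy (G1) and violate (G2) is at most $e^{-JK\ell^2/4}$. Hence the probability that there exist $J$ bad indices with this separation is at most

$$
M^Je^{-JK\ell^2/4}+3Me^{-K\ell^3}\le e^{-K\log^2p}.
$$

If there is no such family, there are at most $J(4D+1)$ bad indices. Since $4J(4D+1)\le p^{4\delta}$, (11) proves (8).

### Step 5: from eigenvalues to individual taps

Suppose that $H$ is invertible, and let $\theta\in\mathbb R^p$. For $0\le j<q$, the shift $z^j\theta$ satisfies $\|B_{p+q}(z^j\theta)\|\le\|B_p\theta\|$. By Cauchy–Schwarz,

$$
\theta_k^2\le(H^{-1})_{k+j,k+j}\,\|B_p\theta\|^2/n .
$$

Averaging over $j$ gives

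$$
\frac n{\mathcal I}\le1+\frac1q\operatorname{tr}(H^{-1}-I)_+,\tag{18}
$$

where $+$ denotes the positive part.

Put $\lambda_*=\lambda_{\delta\log p}$. Let $f(y)=(y^{-2}-1)_+$ for $y\ge\sqrt{\lambda_*}$, and continue $f$ along its tangent on $[0,\sqrt{\lambda_*}]$. Let $G$ be the sum of $f(\sqrt\lambda)$ over the eigenvalues $\lambda$ of $H$. Then

$$
\operatorname{tr}(H^{-1}-I)_+\le G+\frac{\nu(\lambda_*)}{\lambda_{\min}(H)}.\tag{19}
$$

We first bound $EG$. The off-diagonal entries of $H$ are centered with variance at most $1/n$, and its diagonal entries are within $2/K$ of one. So $E\|H-I\|_F^2\le12p/K$, and $E\sum_\lambda|1-\lambda|\le5p/\sqrt K$.

An eigenvalue above the level $\lambda_1=\delta e^{-2}/40$ contributes at most $|1-\lambda|/\lambda_1$ to $G$. Any other eigenvalue contributes at most $3/\max\{\lambda,\lambda_*\}$. Grouping the latter by integer levels and using (7),

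$$
EG\le\frac{5p}{\lambda_1\sqrt K}+\sum_{\ell=1}^{\lfloor\delta\log p\rfloor}\frac{120p}{\lambda_{\ell+1}}e^{-K\ell^2/4}\le\frac{\delta^2p}8
$$

for $K$ large in terms of $\delta$.

Next we use Talagrand's inequality [13]: a convex $L$-Lipschitz function of independent uniform signs deviates from its mean by more than $y$ with probability at most $Ce^{-cy^2/L^2}$.

With $\Gamma=2\lambda_*^{-3/2}$, write $f(y)=(f(y)+\Gamma y)-\Gamma y$. Both parts are convex, nondecreasing and $\Gamma$-Lipschitz. Summing either part over the singular values of a matrix with at most $2p$ columns gives a convex function of the matrix, which is $\Gamma\sqrt{2p}$-Lipschitz in Frobenius norm [15]. The linear map $s\mapsto B_{p+q}/\sqrt n$ has norm at most one. Hence

$$
P(G>\delta^2p/4)\le C\exp(-c_\delta\,p^{1-6\delta})\tag{20}
$$

for some $c_\delta>0$.

Finally, given $u\in[1+\delta,p]$, choose

$$
\ell=\tfrac12\log(pu)-3\delta\log p .
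$$

This level is admissible, and $\ell\ge\frac12(1-6\delta)\log(pu)$. Suppose that $\lambda_{\min}(H)>\lambda_\ell$ and that neither of the events in (8) and (20) occurs. Then (18) and (19) give

$$
\frac n{\mathcal I}\le1+\frac\delta4+\frac{40u}{\delta^2p^{2\delta}}\le1+\frac\delta4+\frac{\delta u}4\le u .
$$

By (7), (8) and (20), we conclude that

$$
P(\mathcal I<n/u)\le40p\,e^{-(1-23\delta)K\log^2(pu)/8}+e^{-K\log^2p}+Ce^{-c_\delta p^{1-6\delta}} .
$$

For large $p$, the right side is at most $e^{-(1-24\delta)K\log^2(pu)/8}$, uniformly in $u$. ∎
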